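# An Excluded Minor Characterization of the Layouts with a Tight Multicommodity Formulation for Single Source Fixed Charge Network Flow Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

A layout prescribes the arcs that a single source network may use and the pairs of nodes that may share a customer; the two ends of an arc always may. We determine the layouts on which the multicommodity formulation of the uncapacitated fixed charge network flow problem is tight for all customers, volumes and non-negative costs. They are exactly those with no odd wheel minor, in any of three orientations, and they can be recognized in polynomial time. On these layouts we obtain a complete linear description in the natural variables. The class contains all series-parallel graphs, the case Schaffers aimed at, and also non-planar networks of unbounded treewidth.

## 1 Introduction

### 1.1 The design problem

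An instance consists of a directed graph $(V,A)$, possibly with parallel arcs, a root $r$ and a set $M$ of commodities. Commodity $m$ has a volume $d^m\ge0$ and a destination $s^m$ reachable from $r$. Arc $a$ has a fixed charge $f_a\ge0$ and a unit cost $c_a\ge0$, the same for all commodities.

A solution chooses a directed $r$–$s^m$ path for every $m$. Its vector $(x,y)$ records the total volume $x_a$ on each arc, and has $y_a=1$ if some path uses $a$ and $y_a=0$ otherwise. Let $W$ be the minimum of $cx+fy$ over all solutions. Let $P^I$ be the convex hull of their vectors plus the non-negative orthant.

### 1.2 The multicommodity formulation

The formulation asks for a non-negative unit $r$–$s^m$ flow $z^m$ for every $m$, with

$$x_a\ge\sum_{m\in M}d^mz_a^m,\qquad y_a\ge z_a^m\qquad(a\in A,\ m\in M).$$

Let $P_{xy}$ be its projection on the variables $(x,y)\ge0$, and let $Z$ be the minimum of $cx+fy$ over $P_{xy}$. Then $Z\le W$. Equality holds for all $c,f\ge0$ exactly when $P_{xy}=P^I$.

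Rardin and Wolsey [RW93] described $P_{xy}$ by dicut collection inequalities, which leaves the question of when $P_{xy}=P^I$. Equality is known for lot-sizing, without or with backlogging [KB77, PW88]. With fixed charges only, the bound is tight on series-parallel graphs [PLG85, Goe94]. For facility location, Baïou and Barahona [BB09] characterized integrality by excluding certain odd cycles, and [CCZ12] strengthened this to total dual integrality.

With both kinds of cost, Schaffers reduced tightness on series-parallel graphs to a family of elementary instances [Sch94b], and proved it for part of that family [Sch94a]. His instances are built on a triangle, by adding parallel arcs and destinations that can be served from two of its nodes. We put an arbitrary network in place of the triangle and determine exactly when the bound stays tight.

### 1.3 The classes of instances

A *layout* $\Lambda=(U,E,D,r)$ consists of a simple undirected graph $G=(U,E)$, a root $r\in U$, and a set $D$ of arcs $(x,y)$ with $xy\in E$. An edge may carry zero, one or two arcs. Every node must be reachable from $r$ in $(U,D)$.

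An instance is *on* $\Lambda$ if the following hold.

- Its nodes are those of $U$ and distinct further nodes $s^m$ $(m\in M)$, called *customers*.
- Each arc is a copy of an arc of $D$, or goes from $U$ to a customer. An arc of $D$ may have any number of copies, including none.
- The tails of the arcs entering any one customer are pairwise equal or adjacent in $G$.

A demand at a node of $U$ is represented by a customer with one free arc. Parallel copies represent piecewise linear concave arc costs. The instances of [Sch94a] are on the triangle with arcs $(r,u),(r,v),(u,v),(v,u)$.

The layout is *tight* if $Z=W$ for every instance on it and all $c,f\ge0$.

### 1.4 The odd wheels

Arborescences are directed away from their roots. A layout $(U',E',D',r')$ is a *minor* of $\Lambda$ if $(U,D)$ contains node-disjoint arborescences $T_x$ $(x\in U')$ such that

- $T_{r'}$ has root $r$;
- for each $xy\in E'$, an edge of $E$ joins $T_x$ and $T_y$;
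- for each $(x,y)\in D'$ with $y\ne r'$, an arc of $D$ goes from $T_x$ to the root of $T_y$.

This relation is transitive.

Let $k\ge3$ be odd. Take the wheel with hub $w$ and rim cycle $v_1,\dots,v_k$. The *odd wheels* are the following layouts on this graph.

| Layout | Root | Arcs |
|---|---|---|
| $O_k^0$ | $w$ | $(w,v_i)$ for all $i$ |
| $O_k^1$ | $v_1$ | $(v_1,w)$, and $(w,v_i)$ for $i\ge2$ |
| $O_k^2$ | $v_1$ | $(v_1,v_2)$, $(v_1,w)$, $(v_2,w)$, and $(w,v_i)$ for $i\ge3$ |

**Theorem 1 (Excluded minors)** *A layout is tight if and only if it has no odd wheel minor.*

**Theorem 2 (Recognition)** *Whether a layout is tight can be decided in polynomial time.*

**Corollary 1 (Linear description)** *For an instance on a layout with no odd wheel minor, $P^I$ is the set of all $(x,y)\ge0$ satisfying*

$$\sum_{a\in A}\gamma_ax_a+\sum_{a=(i,j)\in A}y_a\sum_{m\in M}\bigl(\pi^m_j-\pi^m_i-\gamma_ad^m\bigr)^+\ \ge\ \sum_{m\in M}\bigl(\pi^m_{s^m}-\pi^m_r\bigr)\tag{1}$$

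*for all $\gamma\in\mathbb R_+^A$ and $\pi^m\in\mathbb R^V$ $(m\in M)$.*

**Corollary 2 (Series-parallel graphs)** *We have $P_{xy}=P^I$ for every instance whose underlying graph has no $K_4$ minor. A layout in which every edge carries both arcs is tight if and only if $G$ has no $K_4$ minor.*

Section 2 shows that the odd wheels must be excluded and draws two consequences from their absence. Section 3 proves that excluding them is enough.

## 2 The excluded minors

### 2.1 The odd wheels are not tight

**Lemma 1** *A layout with an odd wheel minor is not tight.*

*Proof of lemma 1.* We first treat the wheels themselves. Customer $s^i$ has one arc from $v_i$ and one from $v_{i+1}$, with indices modulo $k$. Unspecified costs and volumes are zero. Each fractional solution below sends half of every commodity through each of the two arcs entering its customer.

*The wheel $O_k^0$.* Take the customers $s^1,\dots,s^k$ and a fixed charge $1$ on each spoke. The used spokes give a vertex cover of the rim. So $W\ge(k+1)/2$, while $Z\le k/2$.

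*The wheel $O_k^1$.* Take the customers $s^1,\dots,s^k$, with volume $1$ for $s^1$ and $s^k$. Put a fixed charge $1$ on $(v_1,s^1)$, on $(v_1,s^k)$ and on each $(w,v_i)$. Take two copies of $(v_1,w)$, with $(f,c)=(1,0)$ and $(0,1)$.

The arcs leaving $v_1$ cost at least $1$, and at least $2$ if a customer is served directly from $v_1$. In the latter case put $v_1$ in the vertex cover. This gives $W\ge1+(k+1)/2$. Fractionally, let $s^1,s^k$ use the first copy and the other customers the second. This gives $Z\le1+k/2$.

*The wheel $O_k^2$.* Take the customers $s^2,\dots,s^k$, with volume $1$ for $s^2$ and $s^k$. Take two copies of $(v_1,v_2)$, with $(f,c)=(2,0)$ and $(0,2)$. Put a unit cost $1$ on $(v_1,w)$ and on $(v_1,s^k)$. The fixed charge of $(w,v_i)$ is $2$ for $3\le i<k$ and $1$ for $i=k$.

In a solution, let $\beta\in\{0,1\}$ indicate the use of the first copy, and $\delta_i$ the use of $(w,v_i)$. Then $\delta_i+\delta_{i+1}\ge1$ for $3\le i<k$. Since $k-3$ is even, the fixed charges on the spokes total

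$$\delta_3+\sum_{i=3}^{k-1}(\delta_i+\delta_{i+1})\ \ge\ \delta_3+k-3+|\delta_3-\delta_k|.$$

The variable costs of $s^k$ and $s^2$ are at least $1-\beta\delta_k$ and $(1-\beta)(2-\delta_3)$. Adding the fixed charge $2\beta$, the total is at least

$$k+|\delta_3-\delta_k|+\beta(\delta_3-\delta_k)\ \ge\ k.$$

Fractionally, serve $s^k$ along $v_1s^k$ and $v_1v_2wv_ks^k$, and serve $s^2$ along $v_1v_2s^2$ and $v_1wv_3s^2$, always using the first copy. The other commodities use $(v_1,w)$. The cost is $(k-\frac52)+1+\frac12+\frac12=k-\frac12$.

*Minors.* Let an odd wheel be a minor of $\Lambda$. Make the arcs of the arborescences $T_x$ free. Place the arcs of the wheel instance on the arcs that represent them. Attach each customer to the ends of the edge that represents its rim edge. Paths to customers in the two instances correspond bijectively and use the same non-free arcs, so the gap remains. □

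### 2.2 Links and lassos

A *root path* is a simple directed path of $(U,D)$ starting at $r$, possibly trivial. Spanning arborescences have root $r$. To *grow* a subgraph is to add, as long as possible, an arc from one of its nodes to a new node.

Let $T$ be a spanning arborescence and $w$ a node. The *link* $L(T,w)$ has the components of $T-w$ as its vertices. Two distinct components are adjacent when an edge of $E$ joins them.

**Lemma 2** *In a layout with no odd wheel minor, all links are bipartite.*

*Proof of lemma 2.* Suppose $L(T,w)$ has a cycle of odd length $k$, and use its components as rim nodes. If one of them contains $r$, the hub $\{w\}$ gives an $O_k^1$ minor. Otherwise the $r$–$w$ path of $T$, taken as the hub, gives an $O_k^0$ minor. □

A *lasso* is a pair of distinct root paths $P_1,P_2$ with the same end $q$, which agree up to a node $\ell$ and afterwards meet only in $q$. We call $q$ its *tip*. The two $\ell$–$q$ subpaths form its *cycle* $C$, which has at least three nodes. The lasso is *closed* if every neighbour of $q$ in $G$ lies on $C$.

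**Lemma 3** *In a layout with no odd wheel minor, consider a lasso that is not closed. Then there is a node $x\in C-q$ such that some component of $G-\{x,q\}$ is disjoint from $C$.*

*Proof of lemma 3.* Grow $P_1\cup P_2$ to a spanning subgraph $S$. Deleting the last arc of $P_2$, or of $P_1$, gives a spanning arborescence $T_1$, or $T_2$. Deleting all arcs of $C$ from $S$ leaves disjoint arborescences $S_x\ni x$, one for each $x\in C$.

*Claim 1. If $q,x,x'$ are distinct nodes of $C$, no path of $G$ from $S_q$ to $S_{x'}$ has a non-empty interior contained in $S_x-x$.*

The components of $S_x-x$ are vertices of both $L(T_1,x)$ and $L(T_2,x)$. Such a path would visit a sequence of $j\ge1$ of them, with consecutive terms adjacent in the links.

Let $e$ be the edge of the path $C-x$ that leaves $q$ towards $x'$. In the arborescence $T_i$ containing $e$, the sets $S_q$ and $S_{x'}$ lie in one component of $T_i-x$. In the other arborescence they lie in two components, joined by $e$. So one link has a closed walk of length $j+1$, and the other has one of length $j+2$. This contradicts lemma 2.

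*Claim 2. If $q,x,x'$ are distinct nodes of $C$, no path of $G$ from $S_x$ to $S_{x'}$ has a non-empty interior contained in $S_q-q$.*

Otherwise there are distinct components $K_1,\dots,K_j$ of $S_q-q$ such that consecutive terms of $S_x,K_1,\dots,K_j,S_{x'}$ are adjacent. As $S_x$ and $S_{x'}$ lie in one component of $T_1-q$, lemma 2 shows that $j$ is odd.

By symmetry, assume that $x'$ is not an ancestor of $x$ and that $x'$ lies on $P_1$. In particular $x'\ne\ell$. Let $T_{v_2}$ be the subtree of $T_2$ rooted at $x'$. Let $T_{v_1}$ be $T_2$ with $T_{v_2}$ and $S_q$ removed; it contains $S_x$. An arc of $P_1$ goes from $T_{v_1}$ to $x'$. The last arcs of $P_2$ and $P_1$ go from $T_{v_1}$ and $T_{v_2}$ to $q$. Hence the hub $\{q\}$ and the rim $T_{v_1},T_{v_2},K_j,\dots,K_1$ give an $O^2_{j+2}$ minor, a contradiction.

Now call the components of $G[S_x-x]$ the *clusters* of $S_x$. Some cluster $K$ contains a neighbour of $q$. If $q$ is the only neighbour of $K$, any $x$ proves the lemma. Otherwise, for some $x\ne q$, $K$ is a cluster of one of $S_x,S_q$ and is adjacent to the other.

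Let $J$ be the union of all clusters of $S_x$ adjacent to $S_q$ and all clusters of $S_q$ adjacent to $S_x$. By the claims, every neighbour of $J$ lies in $S_x\cup S_q$. By the definition of $J$, the only possible neighbours outside $J$ are then $x$ and $q$. Since $J$ is non-empty and disjoint from $C$, the lemma follows. □

### 2.3 Comments

The first example in lemma 1 is the familiar odd cycle of facility location. Odd wheels also occur in the theory of Steiner tree polyhedra [CR94].

Layouts with no odd wheel minor can be far from series-parallel. Here are two examples.

*Rings.* Let $D$ be a cycle through $r$, with both directions allowed, and let $G$ be complete. Customers may then be attached to arbitrary sets of nodes. There is no odd wheel minor, since three spokes would give a $K_{1,3}$ minor of a cycle.

*Two distribution trees.* Let $D$ be the union of two arborescences that share only their root $r$. Join two nodes in $G$ if they lie in different arborescences or if one is an ancestor of the other. No node has two entering arcs, which excludes $O_k^2$. In any other wheel minor, adjacent rim nodes entered from the hub must lie in different arborescences. So the hub contains $r$, and the rim is even.

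Both families have instances containing subdivisions of $K_{n,n}$ for every $n$.

## 3 Proof of the characterization

### 3.1 Methodology

We split an optimal fractional solution into equally weighted paths. We then prove an inequality for two-terminal parts of the instance, by induction along the decomposition of $G$ into 3-connected components. For the whole instance, this inequality reads $W\le Z$.

#### 3.1.1 Reductions

Each block of $G$, rooted at its node nearest to $r$, defines a layout that is a minor of $\Lambda$.

**Lemma 4** *If the layouts of all blocks are tight, then $\Lambda$ is tight.*

*Proof of lemma 4.* Let a cut node $w$ split $U$ into $U_1\ni r$ and $U_2$, with $U_1\cap U_2=\{w\}$. A customer with a tail in $U_2-w$ has all its tails in $U_2$. These customers define an instance on $U_2$ with root $w$. Attach them instead to $w$ by free arcs, and keep the other customers, to get an instance on $U_1$. Splitting paths at $w$ gives $W=W_1+W_2$ and $Z\ge Z_1+Z_2$. Now use induction. □

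A layout with one node is tight, as no arc is shared. So until section 3.7 we assume that $G$ is 2-connected or a single edge, and we fix an instance on $\Lambda$ and its costs. Since $W$ and $Z$ are continuous in the volumes, we may assume that all volumes are positive.

After substituting $x_a=\sum_md^mz_a^m$, the linear program has a rational feasible region, hence a rational optimal solution. Decompose its flows into paths and discard cycles. We obtain an integer $N$ and, for every $m$, simple $r$–$s^m$ paths $P^m_1,\dots,P^m_N$ with the following property. If $\bar z_a^m$ is the fraction of these paths using $a$, and

$$\bar x_a=\sum_md^m\bar z_a^m,\qquad \bar y_a=\max_m\bar z_a^m,$$

then $c\bar x+f\bar y\le Z$. The paths of each commodity may be renumbered freely.

#### 3.1.2 Parts and their cost functions

We place *atoms* on each edge $uv$ of $G$. There is one empty atom, and one atom for each arc of the instance between $u$ and $v$. Also, each customer with at most two distinct tails forms an atom together with its arcs, placed on one edge that contains those tails.

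Add to each atom its own two *auxiliary arcs* $(u,v)$ and $(v,u)$. They have no fixed charge, and their unit cost exceeds $W/\min_md^m$. This does not change $W$, and the chosen paths do not use them.

A *part* is a subgraph $H$ of the enlarged instance, with two *terminals* $u,v\in U$, such that

- its other nodes, called *inner*, differ from $r$ and have all their arcs in $H$;
- its nodes in $U$ are strongly connected by its auxiliary arcs.

Let $M_H$ be the set of commodities whose customers lie in $H$, and let $d_H$ be their total volume.

For $t\in\mathbb R$, consider the single commodity flows $\xi\ge0$ in $H$ that deliver $d^m$ to each customer, have net outflow $t$ at $u$ and $d_H-t$ at $v$, and are conserved elsewhere. Let $F_H(t)$ be the least value of $\sum_{a:\,\xi_a>0}(f_a+c_a\xi_a)$ over these flows.

Let $Y$ range over the arc sets of $H$ that contain its auxiliary arcs and an arc into each customer. Then $F_H$ is the minimum over $Y$ of $f(Y)$ plus the value of a linear flow problem on $Y$. Each such value is finite and piecewise linear in $t$. For $t\ge d_H$ it equals

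$$\sum_{m\in M_H}d^m\operatorname{dist}_Y(u,s^m)+(t-d_H)\operatorname{dist}_Y(u,v),\tag{2}$$

with distances measured by $c$. A symmetric formula holds for $t\le0$.

Let $\Phi_H$ be obtained from $F_H$ by replacing its restriction to $[0,d_H]$ by the convex envelope of that restriction. The values at $0$ and $d_H$ do not change. Thus $\Phi_H$ is continuous, with finitely many linear pieces, and

$$\Phi_H\text{ is }\begin{cases}\text{concave and non-increasing}&\text{on }(-\infty,0],\\ \text{convex}&\text{on }[0,d_H],\\ \text{concave and non-decreasing}&\text{on }[d_H,\infty).\end{cases}\tag{3}$$

We say that $H$ is *composed* of arc-disjoint parts $H_e\subseteq H$ if these meet only in common terminals, their terminals include $u$ and $v$, and the rest of $H$ consists of customers attached to those terminals. The terminals of the $H_e$ are the *joints*. The remaining customers are the *own customers* of $H$. We abbreviate the subscript $H_e$ to $e$.

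**Lemma 5** *Let $H$ be composed of parts $H_e$. Let $H_e$ draw $s_e$ from its first terminal and $d_e-s_e$ from its second. Let each own customer $s^m$ draw $d^m$ through one of its arcs $a_m$. Suppose that the total drawn is $s$ at $u$, $d_H-s$ at $v$, and zero at the other joints. Then*

$$\Phi_H(s)\le\sum_e\Phi_e(s_e)+\sum_{m\text{ own}}(f_{a_m}+c_{a_m}d^m).\tag{4}$$

*Proof of lemma 5.* With $F$ in place of $\Phi$, the inequality follows by taking the union of flows.

If $0\le s_e\le d_e$, regard $H_e$ as two non-negative demands at its terminals. If $s_e>d_e$, regard it as a demand $d_e$ at its first terminal and a flow $\theta_e=s_e-d_e$ towards its second. Treat $s_e<0$ symmetrically. In the last two cases the cost of $H_e$ is concave and non-decreasing in $\theta_e\ge0$. Own customers are demands at the tails of their chosen arcs.

We now have a flow $\theta$ on the joints, and non-negative demands of total $d_H$. If $0\le s\le d_H$, the sources are $u$ and $v$. Otherwise one terminal is the only source, and the other has an additional fixed demand. Cancel the cycles of $\theta$, which does not increase the cost. By path decomposition, each positive demand is served by a convex combination of possibly trivial paths from the sources.

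Whenever $0<s_e<d_e$, replace $s_e$ by a random $S_e\in[0,d_e]$ with mean $s_e$ and $\mathbb E F_e(S_e)=\Phi_e(s_e)$. Serve the resulting random demands by the same convex combinations of paths. The flows $\theta_e$ become random, with unchanged means. By concavity their expected costs do not increase.

The amount $S$ drawn at $u$ has mean $s$. It lies in $[0,d_H]$ if $s$ does, and equals $s$ otherwise. Therefore $\Phi_H(s)\le\mathbb E F_H(S)$. Applying the inequality for $F$ to each outcome gives (4). □

#### 3.1.3 Good parts

Let $P$ be one of the chosen paths. Its arcs in a part $H$, if any, form a single subpath starting at a terminal. Let $\tau_H(P)$ be the net outflow of this subpath at $u$.

For a commodity of $M_H$, this is $1$ or $0$ according as the subpath starts at $u$ or at $v$. For another commodity it is $1$ if $P$ crosses $H$ from $u$ to $v$, $-1$ if it crosses from $v$ to $u$, and $0$ otherwise.

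Write $\alpha^\downarrow$ for the non-increasing rearrangement of a vector $\alpha$, and set

$$t^H=\sum_{m\in M}d^m\bigl(\tau_H(P^m_1),\dots,\tau_H(P^m_N)\bigr)^\downarrow\in\mathbb R^N.$$

This sorted coupling is the one behind the Lovász extension [Lov83]. We call $H$ *good* if

$$\frac1N\sum_{j=1}^N\Phi_H(t^H_j)\ \le\ \sum_{a\in H}(f_a\bar y_a+c_a\bar x_a).\tag{5}$$

Goodness depends neither on the numbering of the paths nor on the order of the terminals.

Every atom is good. For the empty atom both sides vanish. For an arc $a=(u,v)$, the vector $t^H$ is non-negative, has $N\bar y_a$ non-zero entries, and has sum $N\bar x_a$; moreover $\Phi_H(0)=0$ and $\Phi_H(t)\le f_a+c_at$ for $t>0$. For a customer $s^m$, a path $P^m_j$ ending with arc $a$ shows that $\Phi_H(d^m\tau_H(P^m_j))\le f_a+c_ad^m$, and we average over $j$.

#### 3.1.4 Pieces and frames

A *piece* is a subgraph of $G$ with terminals $u,v$ that is the edge $uv$, or becomes 2-connected when a new edge $e_0=uv$ is added. Its other nodes must differ from $r$ and have all their edges in the piece. The graph $G$ is a piece whose terminals are $r$ and a fixed neighbour $r'$ of $r$.

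A piece defines a part, denoted by the same letter. This part consists of the atoms on the edges of the piece, and of the customers with at least three distinct tails, one of which is an inner node of the piece. All tails of such a customer lie in the piece, because they are pairwise adjacent. The part of $G$ is the whole instance.

We use Tutte's decomposition [Tut66], which is computable in polynomial time [HT73], in the following form. Every piece with more than one edge is an edge-disjoint union of smaller pieces, meeting only in terminals, whose *frame* is three parallel edges, a triangle, or a simple 3-connected graph. Here the frame has the joints as nodes, one edge for each smaller piece, and the edge $e_0$. Fix such a decomposition of $G$ recursively.

In the first case the part is a *parallel composition*: it is the union of two parts with the same terminals, and has no own customers.

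In the other two cases the frame is simple, and we define a *frame layout* $\Lambda_H$. The edge $xy$ of a smaller piece carries the arc $(x,y)$ if that piece contains a directed $x$–$y$ path of $D$. To treat $e_0$, call a root path *outer* if it uses no edge of $H$. Name the terminals so that some outer path reaches $u$ and avoids $v$. There are three types.

- **Type 1.** No outer path ends at $v$. The root of $\Lambda_H$ is $u$, and $e_0$ carries no arc.
- **Type 2.** Some outer path ends at $v$, and all such paths contain $u$. The root is $u$, and $e_0$ carries $(u,v)$.
- **Type 3.** Some outer path reaches $v$ and avoids $u$. Add a new root $o$, with edges $ou,ov$ and arcs $(o,u),(o,v)$. Keep $e_0$, with no arc, if $uv\in E$, and delete it otherwise.

Consider a root path of $\Lambda$ ending at a joint. Its edges in $H$ form a final segment, possibly trivial, that starts at a terminal. Replace each crossing of a smaller piece in this segment by the corresponding arc. If the segment does not start at the root of $\Lambda_H$, prefix the arc from that root. We call the result the *trace* of the path.

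The trace is a root path of $\Lambda_H$. For type 2 this uses the fact that a segment starting at $v$ avoids $u$. In particular, all nodes of $\Lambda_H$ are reachable.

### 3.2 Scheme of the proof

Call a layout *regular* if all its lassos are closed and, for some spanning arborescence, all links are bipartite. The proof has three steps.

**Step 1.** Parallel composition needs no assumption on the layout.

**Lemma 6** *A parallel composition of two good parts is good.*

**Step 2.** Excluding the odd wheels controls the other compositions.

**Lemma 7** *If $\Lambda$ has no odd wheel minor, every frame layout is regular.*

**Step 3.** In a regular frame the paths can be sorted simultaneously.

**Lemma 8** *If $\Lambda_H$ is regular and the smaller pieces of $H$ are good, then $H$ is good.*

### 3.3 Structure of the regular layouts

In this section we consider an arbitrary regular layout. An arc is *useful* if it lies on a root path. Let $E^*$ be the set of edges that carry a useful arc.

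**Lemma 9**

1. *At most one root path ends with a given arc.*
2. *Every edge of $E^*$ at the tip of a lasso belongs to its cycle.*
3. *Let $P,Q$ be root paths whose union is not an arborescence. After their common initial segment they run in opposite directions along a cycle $C$, and together they cover its edges. Each of their ends is the tip of a lasso with cycle $C$.*

*Proof of lemma 9.* (1) Suppose distinct root paths $P,Q$ end with the same arc. Let $(q,q')$ be the first arc of their longest common final segment. Let $\ell$ be the last node of $Q[r,q]-q$ that lies on $P[r,q]$. Then $P[r,q]$ and $P[r,\ell]+Q[\ell,q]$ form a lasso with tip $q$. It avoids $q'$, so it is not closed.

(2) Let the lasso be $P_1,P_2$, with $\ell,q,C$ as before, and let $q_i$ precede $q$ on $P_i$. Suppose a useful arc joins $q$ and a node $y\notin\{q_1,q_2\}$. Then $y\in C$, say $y\in P_1$.

If the arc is $(y,q)$, then $P_1[r,y]+(y,q)$ and $P_2$ form a lasso with tip $q$ that avoids $q_1$. If the arc is $(q,y)$ and $y\ne\ell$, then $P_1[r,y]$ and $P_2+(q,y)$ form a lasso with tip $y$ that avoids the successor of $y$ on $P_1$. Neither lasso is closed.

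If the arc is $(q,\ell)$, some root path reaches $q$ and avoids $\ell$. By the first case it ends with $(q_1,q)$ or $(q_2,q)$. This contradicts (1).

(3) Let $q$ be the first node of $P$ after the common initial segment that lies on $Q$. Then $P[r,q]$ and $Q[r,q]$ form a lasso, with cycle $C$. If $P$ continues, then by (2) it continues to the predecessor $q'$ of $q$ on $Q$. Now $P[r,q']$ and $Q[r,q']$ form a lasso with the same cycle, and the argument repeats. Starting again from the lasso at $q$, the same argument applies to $Q$. □

Given a reference orientation of $E^*$, let $\chi^P\in\{0,\pm1\}^{E^*}$ be the signed incidence vector of a path $P$. Let $\chi^{xy}$ be that of the edge $xy$ traversed from $x$ to $y$. A vector is *one-signed* if it is non-negative or non-positive. The next lemma is in the spirit of the sign conditions on cycles that Gale and Politof [GP81] used for substitutes and complements in networks.

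**Lemma 10** *There is a reference orientation of $E^*$ with the following properties, for all root paths $P,Q$ with ends $x,y$.*

*(a) If $x=y$ or $xy\in E$, then $\chi^P-\chi^Q$ is one-signed.*

*(b) If $xy\in E^*$ lies on neither path, then $\chi^P+\chi^{xy}-\chi^Q$ is one-signed.*

*Proof of lemma 10.* Call a path or cycle *coherent* if the reference orientation makes it a directed path or cycle. Consider two properties of a spanning arborescence $T$:

- (α) for every $xy\in E$, the path of $T$ between $x$ and $y$ is coherent;
- (β) for every $e\in E^*\setminus T$, the cycle of $T+e$ is coherent.

Start with a $T$ whose links are bipartite. A 2-colouring of $L(T,w)$ colours the edges of $T$ at $w$. Working away from the root, orient $T$ so that at each node the edges of one colour enter and those of the other leave. For $xy\in E$, at each interior node of the tree path between $x$ and $y$ the two path edges have different colours. So (α) holds. Orient the other edges of $E^*$ so that (β) holds.

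Let a spanning arborescence $T'$ arise from $T$ by replacing the arc $e$ entering a node $q$ by another arc $e'$. We show that (α) and (β) pass from $T$ to $T'$. The paths to $q$ in $T$ and $T'$ form a lasso. Its cycle $C$ is that of $T+e'$, so it is coherent. All neighbours of $q$ lie on $C$, and no node of $C-q$ is a descendant of $q$. Thus $q$ is a leaf of both arborescences, and only the edges at $q$ need checking. The path of $T'$ from $q$ to any neighbour lies in $C$. By lemma 9(2), the only edge of $E^*\setminus T'$ at $q$ is $e$, whose cycle is $C$.

Every spanning arborescence $T''$ can be reached by such replacements. Indeed, among the nodes with different entering arcs in $T$ and $T''$, take one of least depth in $T''$, and give it its arc from $T''$. So (α) and (β) hold for all spanning arborescences.

Every lasso cycle is therefore coherent: delete the last arc of one of its paths, grow the rest, and apply (β).

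If $P\cup Q$ is an arborescence, grow it; then (α) gives (a) and (β) gives (b). Otherwise lemma 9(3) applies, and (a) follows because $C$ is coherent. In this case the hypothesis of (b) cannot hold, since by lemma 9(2) the edge $xy$ would lie in $C\subseteq P\cup Q$. □

### 3.4 Proof of step 1

In a parallel composition the paths cannot in general be sorted for both parts and their union at once. Matrices take the place of a common ordering. We use the following consequence of the solution of Horn's problem [Kly98, KT99]; see [Ful00].

> *For every $N$, the triples of non-increasingly ordered spectra of Hermitian $N\times N$ matrices $X_1$, $X_2$, $X_1+X_2$ form a convex cone.*

Let $H$ be the parallel composition of $H_1$ and $H_2$. Write $F,\Phi,d$ for $F_H,\Phi_H,d_H$. Lemma 5 gives

$$\Phi(s_1+s_2)\le\Phi_1(s_1)+\Phi_2(s_2)\qquad(s_1,s_2\in\mathbb R).\tag{6}$$

We extend this to matrices. The result is related to Rotfel'd's trace inequality for concave functions. See [Bha97] for that inequality, and for the standard facts on interlacing and majorization used below.

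**Lemma 11** *For all Hermitian matrices $X_1,X_2$ of the same order,*

$$\operatorname{tr}\Phi(X_1+X_2)\le\operatorname{tr}\Phi_1(X_1)+\operatorname{tr}\Phi_2(X_2).\tag{7}$$

*Proof of lemma 11.* For $\gamma\ge0$ and a function $\varphi$, put

$$\rho_\gamma(\varphi)=\sup_{t\le t'}\bigl[\varphi(t')-\varphi(t)-\gamma(t'-t)\bigr].$$

By (3), the set where $\Phi'>\gamma$ is empty or, up to finitely many points, an interval with left end in $[0,d]$ and right end in $[d,\infty]$. Hence $\rho_\gamma(\Phi)=\int(\Phi'-\gamma)^+$, and the supremum may be restricted to $0\le t\le d\le t'$.

Let $t_0$ minimize $F(t)-\gamma t$ on $[0,d]$. Splitting an optimal flow gives $s_1+s_2=t_0$ with $F(t_0)\ge\Phi_1(s_1)+\Phi_2(s_2)$. For $0\le t\le d\le t'$, inequality (6) yields

$$\begin{aligned}\Phi(t')-\gamma t'&\le\Phi_1(s_1+t'-t_0)+\Phi_2(s_2)-\gamma t'\\&\le F(t_0)-\gamma t_0+\rho_\gamma(\Phi_1)\\&\le\Phi(t)-\gamma t+\rho_\gamma(\Phi_1).\end{aligned}$$

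The last line holds because $\Phi$ is the convex envelope of $F$ on $[0,d]$. Therefore

$$\int(\Phi'-\gamma)^+\le\rho_\gamma(\Phi_1).\tag{8}$$

Suppose $X_1$ has an eigenvalue $s>d_1$, with unit eigenvector $g$. Let $\gamma\ge0$ be the right derivative of $\Phi_1$ at $s$. Let $s_0$ minimize $\Phi_1(t)-\gamma t$ on $[0,d_1]$. By (3), this function is non-decreasing on $[s_0,s]$, and non-increasing on each side of that interval. So

$$\Phi_1(s)-\Phi_1(s_0)=\gamma(s-s_0)+\rho_\gamma(\Phi_1).\tag{9}$$

Replace $X_1$ by $X_1-(s-s_0)gg^*$. The right side of (7) decreases by the quantity (9). The old eigenvalues $\lambda_j$ and the new eigenvalues $\lambda_j'$ of the sum interlace. Thus the intervals $[\lambda_j',\lambda_j]$ have disjoint interiors and total length $s-s_0$. The left side of (7) decreases by

$$\sum_j\int_{\lambda'_j}^{\lambda_j}\Phi'\ \le\ \gamma(s-s_0)+\int(\Phi'-\gamma)^+,$$

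which is at most (9), by (8). So it suffices to prove (7) for the new pair.

Negative eigenvalues are treated by exchanging the terminals, which replaces $X_i$ by $d_iI-X_i$. The matrix $X_2$ is treated in the same way. After finitely many replacements, each $X_i$ has its spectrum in $[0,d_i]$.

Let $g_1,\dots,g_N$ be an orthonormal eigenbasis of $X_1+X_2$. By (6), and then by the convexity of $\Phi_i$ on $[0,d_i]$,

$$\operatorname{tr}\Phi(X_1+X_2)\le\sum_{i=1}^2\sum_j\Phi_i(g_j^*X_ig_j)\le\sum_{i=1}^2\sum_jg_j^*\Phi_i(X_i)g_j .$$

This is (7). □

*Proof of lemma 6.* Every chosen path satisfies $\tau_H(P)=\tau_1(P)+\tau_2(P)$. So for each commodity, the three sorted lists of values are the spectra of two diagonal matrices and their sum. Multiply these triples by $d^m$ and add them. By the convexity theorem quoted above, there are Hermitian $X_1,X_2$ such that $X_1,X_2,X_1+X_2$ have spectra $t^{H_1},t^{H_2},t^H$. Now (7), together with (5) for $H_1$ and $H_2$, gives (5) for $H$. □

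### 3.5 Proof of step 2

*Proof of lemma 7.* We first show that $\Lambda_H$ has no odd wheel minor. Suppose it has one. Keep the arcs of the arborescences $T_x$ and one arc representing each arc of the wheel. Grow this subgraph, and delete all other arcs. The resulting layout $\Lambda'$ still has an odd wheel minor. Each of its edges carries at most one arc, and no arc enters its root. We obtain a contradiction by showing that $\Lambda'$ is a minor of $\Lambda$.

Consider a smaller piece with terminals $x,y$. If its edge carries $(x,y)$ in $\Lambda'$, assign to $x$ the interior of a directed $x$–$y$ path in the piece. Every inner node is reachable from a terminal through inner nodes. So growing inside the piece partitions it into two arborescences, rooted at $x$ and $y$. The piece is connected, so an edge joins them. This represents the edge $xy$ and its arc, if any.

It remains to represent the root and the outer edges.

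- *Type 1.* Assign to $u$ an arborescence with root $r$ on all ends of outer paths. The other nodes not inner to $H$ are reachable from $v$ outside $H$, avoiding this arborescence; assign them to $v$. We have $H\ne G$, since the edge $rr'$ makes the frame of $G$ non-simple. By 2-connectivity, $G$ has a $u$–$v$ path outside $H$. One of its edges represents $e_0$.
- *Type 2.* Take an outer path to $v$, and assign all its nodes except $v$ to $u$. Its last arc represents $(u,v)$.
- *Type 3.* Take an outer path to $u$ avoiding $v$, and one to $v$ avoiding $u$. Their union contains an arborescence with root $r$ and leaves $u,v$. Assign its other nodes to $o$. If $e_0$ is present, the edge $uv$ represents it.

So $\Lambda_H$ has no odd wheel minor, and its links are bipartite by lemma 2.

We now show that its lassos are closed. If the frame is a triangle, every lasso cycle contains all nodes of $\Lambda_H$. If the frame is 3-connected and the type is 1 or 2, lemma 3 applies directly.

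Let the frame be 3-connected and the type be 3. The only pair of nodes that disconnects the graph of $\Lambda_H$ is $\{u,v\}$. It leaves $\{o\}$ and one other component. Every lasso cycle meets that other component, since $e_0$ carries no arc. By lemma 3, a lasso $P_1,P_2$ that is not closed has its tip in $\{u,v\}$, and its cycle avoids $o$.

Say the tip is $v$. Then both paths start with $(o,u)$. For one of them, say $P_2$, the predecessor of $v$ does not lie on the other. Hence $P_1$ and the arc $(o,v)$ form a lasso that is not closed. Its cycle contains $o$, which we have just excluded. □

### 3.6 Proof of step 3

*Proof of lemma 8.* Apply lemma 10 to $\Lambda_H$, and let $E^*$ refer to this layout. Below, $e$ ranges over the edges of the smaller pieces. For $e\in E^*$, order the terminals of $H_e$ according to the reference orientation.

In types 2 and 3, let $a^*$ be the arc from the root to $v$, and let $e^*$ be its edge. Reversing the whole orientation if necessary, assume that $a^*$ is opposite to the reference orientation of $e^*$.

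For a chosen path $P$, let $\omega(P)$ be the vector with coordinates $\tau_e(P)$ for $e\in E^*$. In types 2 and 3 give it the further coordinate $\tau_H(P)$.

*Claim. For any two paths $P,Q$ of one commodity $m$, the vector $\omega(P)-\omega(Q)$ is one-signed.*

Suppose first that $m\in M_H$. Cut $P$ at the joint where it begins to use the smaller part containing $s^m$. For an own customer, cut it before its last arc. Let $\hat P$ be the trace of the initial segment so obtained. Then:

- If $e\in E^*$ and $s^m\notin H_e$, then $\tau_e(P)=\chi^{\hat P}_e$.
- If $s^m\in H_e$, then $\hat P$ avoids $e$, and $\tau_e(P)$ is $1$ or $0$ according as $\hat P$ ends at the first or second terminal.
- In types 2 and 3, $\tau_H(P)=1+\chi_{e^*}^{\hat P}$.

The ends $x,y$ of $\hat P,\hat Q$ are equal or adjacent in $\Lambda_H$. If they are distinct and $s^m$ lies in the smaller part of an edge $xy\in E^*$, then $\omega(P)-\omega(Q)$ is a subvector of $\chi^{\hat P}+\chi^{xy}-\chi^{\hat Q}$. Otherwise it is a subvector of $\chi^{\hat P}-\chi^{\hat Q}$. Lemma 10 gives the claim.

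Now let $m\notin M_H$. A path that does not cross $H$ has $\omega=0$. For a path $P$ that crosses $H$, let $\hat P$ be the trace of its initial segment up to the end of the crossing. Two paths crossing in the same direction have traces with the same end, so lemma 10(a) applies to them. For the remaining pairs we distinguish the types.

In type 1 all crossings go from $u$ to $v$. Apply lemma 10(a) to $\hat P$ and the trivial root path, whose ends are joined by $e_0$. It shows that $\omega(P)$ is one-signed, as required.

In types 2 and 3, a crossing from $u$ to $v$ makes $\omega(P)$ a subvector of $\chi^{\hat P}-\chi^{a^*}$. This vector is one-signed and has entry $+1$ at $e^*$, so $\omega(P)\ge0$. A crossing from $v$ to $u$ occurs only in type 3. It makes $\omega(P)$ a subvector of $\chi^{\hat P}-\chi^{ou}$, which is one-signed with entry $-1$ at $e^*$. So then $\omega(P)\le0$. This proves the claim.

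By the claim, we can number the paths of each commodity so that $\omega(P^m_1)\ge\dots\ge\omega(P^m_N)$. Put

$$s^e_j=\sum_md^m\tau_e(P^m_j),\qquad s_j=\sum_md^m\tau_H(P^m_j).$$

For fixed $j$, the paths $P^m_j$ with their volumes define a flow in $H$, so lemma 5 applies. Average (4) over $j$. An arc into an own customer is used by one commodity only, and we obtain

$$\frac1N\sum_j\Phi_H(s_j)\le\sum_e\frac1N\sum_j\Phi_e(s^e_j)+\sum_{a\text{ into an own customer}}(f_a\bar y_a+c_a\bar x_a).\tag{10}$$

A sum of vectors is majorized by the sum of their sorted rearrangements. So $s^e$ is majorized by $t^{H_e}$, and $s$ by $t^H$.

If $e\in E^*$, our numbering gives $s^e=t^{H_e}$. If $e\notin E^*$, no trace uses $e$, so no commodity outside $M_e$ crosses $H_e$. The entries of $s^e$ and $t^{H_e}$ then lie in $[0,d_e]$, where $\Phi_e$ is convex. In both cases

$$\sum_j\Phi_e(s^e_j)\le\sum_j\Phi_e(t^{H_e}_j).\tag{11}$$

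In types 2 and 3 we have $s=t^H$. In type 1 every path using $H$ enters it at $u$. The entries of $s$ and $t^H$ then lie in $[d_H,\infty)$, where $\Phi_H$ is concave. In all types

$$\sum_j\Phi_H(t^H_j)\le\sum_j\Phi_H(s_j).\tag{12}$$

Inequalities (10), (11), (12) and the goodness of the $H_e$ give (5). □

### 3.7 Proof of the theorems

*Proof of theorem 1.* Necessity is lemma 1. For sufficiency, lemma 4 lets us assume that $G$ is 2-connected or a single edge. By lemma 7, all frame layouts are regular.

Atoms are good, so by lemma 6 the part of every edge is good. By lemmas 6 and 8 and induction, every piece of the decomposition is good.

Let $H$ be the whole instance, with terminals $r,r'$. Every entry of $t^H$ equals $d_H$. By (2), $\Phi_H(d_H)=F_H(d_H)=W$. So (5) gives $W\le c\bar x+f\bar y\le Z$. □

*Proof of theorem 2.* Compute the blocks, their decompositions and their frame layouts. If $\Lambda$ is tight, all frame layouts are regular, by lemmas 1 and 7. Conversely, the preceding proof derives tightness from their regularity alone. So it suffices to test regularity.

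In a frame layout with $p$ arcs, enumerate the root paths by depth-first search. If more than $p+1$ appear, stop: the layout is not regular, by lemma 9(1). Otherwise examine all pairs of root paths to check that the lassos are closed, and test the links of any one spanning arborescence for bipartiteness. The choice does not matter: in a regular layout, property (α) in the proof of lemma 10 shows that entering and leaving edges 2-colour every link of every spanning arborescence. □

*Proof of corollary 1.* By Farkas' lemma, a vector $(x,y)\ge0$ lies in $P_{xy}$ exactly when

$$\gamma x+\sum_{a,m}\varphi_a^my_a\ge\sum_m(\pi^m_{s^m}-\pi^m_r)$$

for all $\gamma,\varphi\ge0$ and $\pi$ such that $\pi_j^m-\pi_i^m\le\gamma_ad^m+\varphi_a^m$ for every arc $a=(i,j)$ and every $m$. The smallest possible $\varphi$ gives (1). By theorem 1, $P_{xy}=P^I$. □

*Proof of corollary 2.* The graph of a layout minor is a graph minor, and every wheel has a $K_4$ minor. So a layout whose graph has no $K_4$ minor is tight. For the first statement, discard the nodes not reachable from $r$ and represent each demand by a customer with one free arc.

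Suppose now that every edge carries both arcs and that $G$ has a $K_4$ minor. Enlarge its four branch sets until they cover $U$, and take the one containing $r$ as the hub. Each branch set is spanned by an arborescence with any prescribed root. This gives an $O_3^0$ minor. □

## 4 Conclusions

Three orientations of the odd wheels are the only obstructions to tightness of a layout. When one is present, lemma 1 exhibits a gap with a half-integral solution, volumes in $\{0,1\}$, costs in $\{0,1,2\}$ and two arcs per customer. When none is present, the multicommodity formulation describes $P^I$ for every instance on the layout.

Corollaries 1 and 2 give a complete linear description for all series-parallel instances, as asked in [Sch94a]. The description is redundant, and we have not identified its facets.

Theorem 1 classifies layouts, and so concerns all instances on a layout at once. A particular instance graph may have $P_{xy}=P^I$ even though its layout contains an odd wheel, because the customers needed in lemma 1 are absent. For this reason the theorem does not contain the facility location results of [BB09]. We leave open a characterization of individual instance graphs that extends both.
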